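# Rotational Symmetry Breaking Induced by One Heavy Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $O(D)$-invariant multi-matrix model of Vernizzi and Wheater in the interior of its domain of convergence, where the symmetry is unbroken. We ask what happens at large $N$ to the remaining $O(D-1)$ when one matrix is made heavier than the others. For generic couplings, a very heavy matrix reduces the model to a dimension that can be read off the convergence conditions, and every dimension below $D$ occurs. When the convergence exponents are sampled from a fixed positive $C^1$ function and the extra mass is $\ell D^2$, we determine the phases for all sufficiently large $D$. Below a critical value of $\ell$, possibly infinite, $O(D-1)$ is unbroken. Above it, the unbroken group is exactly $O(d)\times O(D-1-d)$ for some $d$. The proof rests on a decomposition of the logarithm of Voiculescu's $S$-transform over two-point laws. Without the smoothness assumption, any given product of orthogonal groups can be split off once $D$ is large.

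## 1 Introduction

Matrix models of superstring theory suggest that the dimension of space-time is selected by a spontaneous breaking of rotational symmetry at large $N$. In the IKKT model [1] the breaking is attributed to the phase of the fermionic Pfaffian [2], a mechanism supported by simplified models [3] and by simulations [4]. The simulations of [4] break part of the symmetry explicitly with a mass term, and then observe a spontaneous breaking of the rest.

Vernizzi and Wheater [5] introduced a model with a positive weight, built from the elementary symmetric functions of $T_{\mu\nu}=\mathrm{Tr}(X_\mu X_\nu)/N$. They determined the cone $\mathcal D$ of couplings for which it exists. With an infinitesimal source, they found symmetry breaking only on a special part of the boundary of $\mathcal D$, and only down to one dimension. In particular the "wedge" of $\mathcal D$, where some couplings are negative, looked no different from the rest.

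Here we keep a finite source on a single matrix, and ask whether the other $D-1$ matrices remain isotropic. In the wedge they need not. A very heavy matrix can drag any number of the others to zero with it (Result 1). For slowly varying couplings and large $D$, the breaking has a rigid form: the light matrices split into exactly two isotropic groups (Result 2). For unrestricted couplings this rigidity fails (Result 3).

Breaking into two blocks is familiar for quartic potentials of a symmetric tensor [6], and is the pattern predicted by Michel's conjecture on maximal little groups [7]. Bounds on the number of distinct eigenvalues are also known for symmetric polynomials of bounded degree [8] and for linear combinations of elementary symmetric functions [9]. None of these applies to the present action, which contains the logarithms of all $D$ symmetric functions with coefficients of both signs. Indeed, by Result 3 no bound holds uniformly in $D$ and the couplings.

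We use instead the relation between symmetric functions and the $S$-transform established by Arizmendi, Fujie, Perales and Ueda [10]. The new ingredient is that the logarithm of the $S$-transform of *any* positive random variable, with finite arithmetic and nonzero harmonic mean, is an average of those of two-point variables with the same two means. The Lévy–Khinchin representation of [11], by comparison, requires infinite divisibility.

Section 2 sets up the model and solves the simple case of a very large mass. Section 3 treats finite masses, first for smooth couplings and then for arbitrary ones. Section 4 contains our conclusions. The decomposition of the $S$-transform is proved in the Appendix.

## 2 The model

Let $X_1,\dots,X_D$, with $D\ge3$, be Hermitian $N\times N$ matrices. Let $t_1\ge\dots\ge t_D$ be the eigenvalues of $T$ and $c_k$ their elementary symmetric functions. The partition function is

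$$
\mathcal Z=\int\prod_\mu dX_\mu\;e^{-N\sum_\mu\lambda_\mu\mathrm{Tr}X_\mu^2}\prod_{k=1}^Dc_k^{\alpha_kN^2},\qquad
\Lambda=\mathrm{diag}(\lambda_\mu)=\mathrm{diag}(1,\dots,1,1+\kappa),
$$

where $\kappa>0$ will be called the mass. As shown in [5], the density of $T$ on positive definite matrices is proportional to $e^{-N^2S}(\det T)^{-(D+1)/2}$, with

$$
S=\mathrm{tr}\,\Lambda T-\sum_{k=1}^D\tilde\alpha_k\log c_k,\qquad \tilde\alpha_k=\alpha_k+\tfrac12\delta_{kD}. \tag{2.1}
$$

The interior of $\mathcal D$ is defined by

$$
b_p\equiv\sum_{k>p}(k-p)\tilde\alpha_k>0,\qquad p=0,\dots,D-1. \tag{2.2}
$$

We assume (2.2) throughout. The convergence exponents $b_p$ determine the $\tilde\alpha_k$, and we use them as coordinates.

Put $E_k=c_k/\binom Dk$ and $y_p=\log(E_p^2/E_{p-1}E_{p+1})$. Newton's inequalities state that $y_p\ge0$, with equality only when all the $t_\mu$ coincide. Since $\log E_k=k\log E_1-\sum_{1\le p<k}(k-p)y_p$, we have

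$$
S=\mathrm{tr}\,\Lambda T-b_0\log c_1+\sum_{p=1}^{D-1}b_py_p+\text{const}. \tag{2.3}
$$

At $\kappa=0$ the minimum is therefore isotropic, in agreement with [5].

At fixed $D$ the function $c_k$ is comparable to $t_1\cdots t_k$. Hence

$$
y_p=\Delta_p+O(1),\qquad \Delta_p\equiv\log(t_p/t_{p+1})\ge0. \tag{2.4}
$$

It follows that $S$ is bounded below by a positive multiple of $c_1+\sum_\mu|\log t_\mu|$, minus a constant. By Laplace's method, the law of $T$ concentrates as $N\to\infty$ on the compact set of global minima of $S$, which we call *vacua*. This limit is always taken first.

Now $\mathrm{tr}\,\Lambda T\ge c_1+\kappa t_D$, with equality only if the last axis is an eigenvector for $t_D$. In a vacuum the heavy matrix thus carries $t_D$, and we call $t_1,\dots,t_{D-1}$ the *light* eigenvalues. If they have multiplicities $n_1,n_2,\dots$, the vacuum breaks $O(D-1)$ spontaneously to $O(n_1)\times O(n_2)\times\cdots$. Minimizing (2.3) over the overall scale gives $\mathrm{tr}\,T=b_0e^{-\Delta_0}$ and leaves the scale-invariant action

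$$
W=b_0\Delta_0+\sum_{p=1}^{D-1}b_py_p,\qquad \Delta_0\equiv\log\Big(1+\frac{\kappa t_D}{c_1}\Big). \tag{2.5}
$$

The limit of large mass can be read off at once.

**Result 1.** *Fix $D$ and the couplings, and suppose that $b_d<b_p$ for all $p\ne d$. As $\kappa\to\infty$, in every vacuum $t_1,\dots,t_d$ are of order $1$ and $t_{d+1},\dots,t_D$ are of order $1/\kappa$.*

Indeed, $W=\sum_{p=0}^{D-1}b_p\Delta_p+O(1)$ by (2.4), and $\sum_{p=0}^{D-1}\Delta_p\ge\log(\kappa/D)$ because $c_1\le Dt_1$. Therefore

$$
W\ge b_d\log\kappa+\sum_{p\ne d}(b_p-b_d)\Delta_p-O(1).
$$

The configuration with $d$ eigenvalues equal to $1$ and the others equal to $1/\kappa$ has $W=b_d\log\kappa+O(1)$. In a vacuum, then, $\Delta_p=O(1)$ for $p\neq d$ and $\Delta_d=\log\kappa+O(1)$. Together with $\mathrm{tr}\,T=b_0e^{-\Delta_0}$, this is the claim.

The cone $\mathcal D$ is thus divided into $D$ open chambers, one for each dimension $d=0,\dots,D-1$. Positive couplings lie in the chamber $d=D-1$. In the chambers $1\le d\le D-2$, the group $O(D-1)$ is broken for all large finite $\kappa$.

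For example, $D=3$ and $\tilde\alpha=(2,-3,2)$ give $b=(2,1,2)$ and $d=1$. For large $\kappa$ the diagonal vacua form two disjoint compact sets, exchanged by $T_{11}\leftrightarrow T_{22}$. Among diagonal matrices, a local minimum survives near each set when $\lambda_1$ and $\lambda_2$ are slightly separated. So the uniqueness of the positive saddle point, asserted in [5] for the wedge, does not hold for finite sources.

## 3 Generalization

Result 1 does not identify the unbroken group, nor the mass at which the breaking starts. To find them, we first consider couplings that vary slowly with $p$:

$$
b_p=\beta(p/D),\qquad \kappa=\ell D^2. \tag{3.1}
$$

Here $\ell>0$ is fixed and $\beta$ is any positive $C^1$ function on $[0,1]$. We write $\beta_e=\min\{\beta(0),\beta(1)\}$.

By a *law* we mean a probability measure $\nu$ on $(0,\infty)$ for which $m_\pm=\int t^{\pm1}d\nu$ are finite. Set $\Gamma=m_+m_-\ge1$, $f(z)=z/(1+z)$ and

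$$
\psi(z)=\int f(tz)\,d\nu(t),\qquad \eta=\frac{\psi}{1-\psi},\qquad g(z)=\frac{\eta(z)}z .
$$

On $z>0$ the function $\psi$ increases from $0$ to $1$, and $g$ decreases from $m_+$ to $1/m_-$ (see (A.1)). The $S$-transform is $\mathsf S_\nu(-u)=1/g(\psi^{-1}(u))$ for $0<u<1$. We define

$$
dY_\nu(u)=d\log\mathsf S_\nu(-u),\qquad J(\nu)=\int_0^1\beta\,dY_\nu .
$$

The positive measure $Y_\nu$ has mass $\log\Gamma$ and is unchanged by dilations of $\nu$. Integration by parts and Fubini's theorem give

$$
J(\nu)=\beta(0)\log m_++\beta(1)\log m_-+\int_0^\infty\big[\beta(\psi(z))-\beta(f(z))\big]\frac{dz}z . \tag{3.2}
$$

We need two tools. The first is Theorem 1.1 of [10]: if the empirical distributions of positive $D$-tuples converge weakly to a probability measure $\nu$ on $(0,\infty)$, and $k/D\to u\in(0,1)$, then

$$
E_{k-1}/E_k\to\mathsf S_\nu(-u),\qquad\text{equivalently}\qquad c_{k-1}/c_k\to\psi^{-1}(u). \tag{3.3}
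$$

The second is proved in the Appendix.

**Two-point principle.** *Fix $\Gamma>1$ and let $\mathcal P$ be the set of laws with $m_+=1$ and $m_-=\Gamma$. Its two-point members form a family $\nu_s$, $s>0$.*

*(a) For each $\nu\in\mathcal P$ there is a unique probability measure $\rho$ such that $Y_\nu=\int Y_{\nu_s}d\rho(s)$. Equivalently, $\log\mathsf S_\nu=\int\log\mathsf S_{\nu_s}d\rho(s)$ on $(-1,0)$.*

*(b) If $\beta$ is not constant, every minimizer of $J$ on $\mathcal P$ is a two-point law.*

*(c) If $\beta$ is not constant and such a minimizer has atoms $t_\pm$, then for every $t>0$*

$$
Q(t)\equiv\int_0^\infty\frac{\beta'(\psi(z))\,z^2\,dz}{(1+t_+z)^2(1+t_-z)^2(1+tz)}>0. \tag{3.4}
$$

The heavy matrix will enter through the function

$$
\phi(w)=\min_{x>0}\big[\beta(0)\log(1+w/x)+\beta(1)\log(1+x)\big].
$$

At the unique minimizing $x$,

$$
\zeta(w)\equiv w\phi'(w)=\frac{\beta(0)w}{w+x}=\frac{\beta(1)x}{1+x}. \tag{3.5}
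$$

Thus $w=\zeta^2/[(\beta(0)-\zeta)(\beta(1)-\zeta)]$, so $\zeta$ increases strictly from $0$ to $\beta_e$. Define the free energy

$$
F_\ell(\nu)=J(\nu)+\phi(\ell/\Gamma),
$$

and let $\mathcal F(\ell)$ be its infimum over the two-parameter family of unit-mean laws with at most two atoms. By (a), this is also its infimum over all laws. The isotropic law has $F_\ell(\delta_1)=\phi(\ell)$, and the critical mass is

$$
\ell_c=\sup\{\ell:\ \mathcal F(\ell)=\phi(\ell)\}.
$$

**Result 2.** *Assume (3.1). Then $\ell_c>0$, and $\ell_c$ is finite if and only if $\min\beta<\beta_e$. For $\ell\ne\ell_c$ and all $D\ge D_0(\beta,\ell)$:*

*(i) if $\ell<\ell_c$, every vacuum is $O(D-1)$-invariant;*

*(ii) if $\ell>\ell_c$, the light eigenvalues of every vacuum take exactly two values. The unbroken group is $O(d)\times O(D-1-d)$, where $d$ is the multiplicity of the larger value.*

*In case (ii) the eigenvalue distributions, normalized to unit mean, accumulate as $D\to\infty$ only at two-point minimizers of $F_\ell$, and $d/D$ accumulates only at the weights $q$ of their larger atoms. These weights satisfy $\beta(q)\to\min\beta$ as $\ell\to\infty$.*

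The proof has six steps.

**1. The critical mass.** We have

$$
F_\ell(\nu)-\phi(\ell)=J(\nu)-\int_{\ell/\Gamma}^{\ell}\zeta(w)\frac{dw}w,
$$

which is strictly decreasing in $\ell$ when $\Gamma>1$. Hence $\delta_1$ is the only unit-mean minimizer for $\ell<\ell_c$, and is not a minimizer for $\ell>\ell_c$. Since $J\ge(\min\beta)\log\Gamma$, we get $\ell_c>0$, and $\ell_c=\infty$ if $\min\beta=\beta_e$.

Suppose that $\min\beta<\beta_e$. For a two-point law whose larger atom $t_+$ has weight $q$, the bound $\psi(z)\ge qf(t_+z)$ gives $g(\psi^{-1}(u))\ge t_+(q-u)$ for $u<q$. Hence $Y_\nu((0,u])\le-\log(q-u)$. Replacing $t$ by $1/t$ gives $Y_\nu([u,1))\le-\log(u-q)$ for $u>q$. For every $\epsilon>0$ it follows that

$$
|J(\nu)-\beta(q)\log\Gamma|\le\epsilon\log\Gamma+C_\epsilon,
$$

uniformly in $q$. Taking $\Gamma=\ell$ and $\beta(q)=\min\beta$ yields $\mathcal F(\ell)\le(\min\beta+o(1))\log\ell$. As $\phi(\ell)\sim\beta_e\log\ell$, the critical mass is finite. For small $\epsilon$ the same estimates give $F_\ell(\nu)\ge(\min\{\beta(q),\beta_e\}-\epsilon)\log\ell-C'_\epsilon$, which proves the last assertion of Result 2.

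**2. The limit of the action.** Let $\sigma_D=\sum_py_p$, so that $e^{\sigma_D}=E_1D^{-1}\sum_\mu t_\mu^{-1}$. Consider configurations whose light eigenvalues stay in a compact subset of $(0,\infty)$ and have a limiting law $\nu$ of unit mean, and for which $1/(Dt_D)\to x\Gamma$ with $0<x<\infty$. Then $e^{\sigma_D}\to(1+x)\Gamma$. By (3.3), $\sum_{p<k}y_p=\log(E_1E_{k-1}/E_k)$ tends to $Y_\nu((0,u])$. Thus $\sum_py_p\delta_{p/D}$ converges weakly to $Y_\nu+\log(1+x)\,\delta_1$, and

$$
W\to J(\nu)+\beta(0)\log\Big(1+\frac{\ell}{x\Gamma}\Big)+\beta(1)\log(1+x). \tag{3.6}
$$

In particular $\limsup_D\min W\le\mathcal F(\ell)$.

**3. Compactness of the vacua.** Take any sequence of vacua with $D\to\infty$. It suffices to prove the remaining assertions along a subsequence. By Step 2 and (2.5), both $\Delta_0$ and $\sigma_D$ are bounded. So $\vartheta_D=\mathrm{tr}\,T$ stays away from $0$ and $\infty$.

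Rescale the eigenvalues to unit mean and put $\beta_k=D(b_k-b_{k-1})$, which equals $\beta'(k/D)+o(1)$ uniformly. Summation by parts in (2.1) gives

$$
DS=\vartheta_D(c_1+\kappa t_D)+\sum_{k=1}^{D-1}\beta_k\log\frac{c_k}{c_{k-1}}+Db_{D-1}\log\sum_\mu t_\mu^{-1}+\text{const}.
$$

Let $h_D(t)$ be this expression when one light eigenvalue $t_\mu$ is replaced by $t$, with $\vartheta_D$ and the other eigenvalues fixed. It is minimal at $t=t_\mu$. A superscript on $c_k$ will indicate omitted variables. The numbers $z_k=c^{(\mu)}_{k-1}/c^{(\mu)}_k$, with $z_0=0$, increase by Newton's inequalities, and

$$
th_D'(t)=\vartheta_Dt+\sum_{k=1}^{D-1}\beta_k\big[f(tz_k)-f(tz_{k-1})\big]-\frac{Db_{D-1}}{1+t\sum_{\mu'\ne\mu}t_{\mu'}^{-1}}. \tag{3.7}
$$

The sum is at most $\max|\beta'|$ in modulus. At $t=t_\mu$ we obtain

$$
\big|\vartheta_Dt_\mu-b_{D-1}e^{-\sigma_D}/t_\mu\big|\le\max|\beta'|.
$$

All light eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$. So does $Dt_D$, because $\Delta_0$ and $\sigma_D$ are bounded.

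Along a subsequence we are now in the situation of Step 2. By (3.6), the limit $\nu$ minimizes $F_\ell$, and $x$ is the minimizer defining $\phi(\ell/\Gamma)$. For $\ell<\ell_c$ we get $\nu=\delta_1$. For $\ell>\ell_c$ we have $\Gamma>1$ and $\beta$ is not constant, so $\nu$ has exactly two atoms by (b). It remains to exclude stray eigenvalues and small splittings.

**4. The potential of one eigenvalue.** Put $\zeta=\zeta(\ell/\Gamma)$ and

$$
h(t)=(\beta(0)-\zeta)\,t+\frac{\beta(1)-\zeta}{\Gamma t}+\int_0^\infty\beta'(\psi(z))\big[f(tz)-f(z)\big]\frac{dz}z . \tag{3.8}
$$

Choose any sequence of light indices $\mu$. By (3.3), the increments in (3.7), placed at $k/D$, converge weakly to the probability measure $d_uf(t\psi^{-1}(u))$. Using (3.5) for the other two terms, we find that $h_D'\to h'$ pointwise and locally boundedly. Hence *every limit point of light eigenvalues is a global minimum of $h$*.

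**5. Pairs of eigenvalues.** Suppose that two unequal light eigenvalues $t_\mu,t_{\mu'}$ tend to the same limit $t$. Subtracting their saddle-point equations, as in [5], gives

$$
\sum_k\tilde\alpha_k\pi_k=0,\qquad \pi_k=t_\mu t_{\mu'}\,c^{(\mu,\mu')}_{k-2}/c_k .
$$

Here $\pi_0=\pi_1=0$, and for $k\ge2$

$$
\frac1{\pi_k}=1+\Big(\frac1{t_\mu}+\frac1{t_{\mu'}}\Big)\frac{c^{(\mu,\mu')}_{k-1}}{c^{(\mu,\mu')}_{k-2}}+\frac1{t_\mu t_{\mu'}}\frac{c^{(\mu,\mu')}_{k}}{c^{(\mu,\mu')}_{k-2}} .
$$

So $\pi_k$ increases to $\pi_D=1$, and $\pi_k\to f(t\psi^{-1}(u))^2$ by (3.3). Summation by parts turns the equation into

$$
b_{D-1}e^{-\sigma_D}\Big(\frac1{t_\mu}+\frac1{t_{\mu'}}\Big)-\sum_{k=1}^{D-1}\beta_k(\pi_k-\pi_{k-1})=0 .
$$

Its limit is

$$
0=\frac{2(\beta(1)-\zeta)}{\Gamma t}-\int_0^\infty\beta'(\psi(z))\frac{2t^2z\,dz}{(1+tz)^3}=t^2h''(t).
$$

Thus *light eigenvalues approaching a point where $h''>0$ are exactly equal for large $D$*.

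**6. The minima of $h$.** Let $\ell>\ell_c$. By Step 4 both atoms $t_\pm$ of $\nu$ minimize $h$. The fourth divided difference of $t\,h(t)$ at the nodes $t_+,t_+,t_-,t_-,t$ is $Q(t)$, as one sees from $tf(tz)=t-1/z+1/(z(1+tz))$. Therefore

$$
t\,\big(h(t)-\min h\big)=(t-t_+)^2(t-t_-)^2\,Q(t).
$$

By (c), the only global minima of $h$ are $t_\pm$, and $h''(t_\pm)>0$. Steps 4 and 5 now give (ii).

Let instead $\ell<\ell'<\ell_c$, and write $h_\ell$ for (3.8) with $\nu=\delta_1$. By (3.2), $h_{\ell'}(t)-h_{\ell'}(1)$ is the derivative of $F_{\ell'}((1-\epsilon)\delta_1+\epsilon\delta_t)$ at $\epsilon=0$, so it is nonnegative. Since

$$
h_\ell(t)=h_{\ell'}(t)+\big(\zeta(\ell')-\zeta(\ell)\big)(t+1/t),
$$

the only global minimum of $h_\ell$ is $t=1$, and $h_\ell''(1)>0$. Steps 4 and 5 give (i), and Result 2 is proved.

We now drop the assumption (3.1), and the rigidity disappears.

**Result 3.** *Let $n_1,\dots,n_r$ be positive integers. For every sufficiently large $D$ there is a nonempty open set of masses and of couplings satisfying (2.2) on which every vacuum breaks $O(D-1)$ exactly to*

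$$
O(n_1)\times\dots\times O(n_r)\times O\Big(D-1-\sum_in_i\Big).
$$

Put $n=D-1$. Call a symmetric function of $n$ variables *good* if all its global minima are nondegenerate and have the required multiplicities. In what follows $c_k'$ and $E_k'$ refer to the $n$ light variables, and $p_\pm=\sum_{\mu\le n}t_\mu^{\pm1}$. We construct a good function at fixed $p_\pm$, and then remove the constraints.

**1. A constrained problem.** Write $t_\mu=1+x_\mu$ with $\sum x_\mu=0$. Then $p_-=n+\sum\chi(x_\mu)$, where $\chi(x)=x^2/(1+x)$. Choose $\omega_1,\dots,\omega_r>0$ such that the $\chi(\omega_i)$ are rationally independent. Let $x^*$ have $n_i$ entries equal to $\omega_i$, and its remaining entries equal to each other, hence of size $O(1/n)$.

Let $\Sigma$ be the compact manifold on which $p_\pm$ take their values $p_\pm^*$ at $x^*$. On $\Sigma$, uniformly in $n$, the Euclidean norm $\|x\|$ is bounded and all $x_\mu$ lie well inside a fixed compact interval $I\subset(-1,\infty)$.

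The functions $U_u(x)=\log(1+ux)-ux$, $0<u<1$, have second derivatives spanning a dense subspace of $C(I)$, since a measure annihilating them has no nonzero moment. A dense subspace meets a closed subspace of finite codimension densely. We can therefore approximate $x^2\prod_i(x-\omega_i)^2$ in $C^2(I)$, keeping its double zeros, by a finite sum $U=\sum_j\gamma_jU_{u_j}$. For a close approximation, $U\ge0$ on $I$, and its only zeros are nondegenerate ones at $0,\omega_1,\dots,\omega_r$.

Set $G=\sum_j\gamma_j\log E'_{\lfloor u_jn\rfloor}$. We have

$$
E_k'(1+x)=\sum_m\frac{\binom km}{\binom nm}\,c_m'(x),
$$

and the coefficients lie in $[0,1]$ and tend to $u^m$ when $k/n\to u$. For complex $x$ with $\sum x_\mu=0$, the bound $|\prod(1+zx_\mu)|\le e^{|z|^2\|x\|^2/2}$ gives $|c'_m(x)|\le2^{-m}e^{2\|x\|^2}$. So $E_k'(1+x)-\prod(1+ux_\mu)\to0$ uniformly on bounded sets, and Cauchy's estimates extend this to derivatives. For real bounded $x\in I^n$ the product is bounded below. Hence $G-\sum U(x_\mu)$, its gradient and its Hessian tend to zero in norm, uniformly on such points of the hyperplane.

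Let $x$ minimize $G$ on $\Sigma$. Comparison with $x^*$ gives $\sum U(x_\mu)=o(1)$. So $x$ is within distance $o(1)$ of a vector with entries in $\{0,\omega_1,\dots,\omega_r\}$. The constraint on $\sum\chi(x_\mu)$ and rational independence force the multiplicities $n_i$. After a permutation, $\|x-x^*\|=o(1)$.

At $x$, the gradient of $G$ along the hyperplane is $o(1)$, while that of $\sum\chi(x_\mu)$ is bounded below. The Lagrange multiplier is therefore $o(1)$, and the Lagrangian has positive definite Hessian on a ball of fixed radius about $x^*$. Its critical point there is unique, hence invariant under the permutations fixing $x^*$. Thus $G|_\Sigma$ is good for large $n$. We fix such an $n$.

**2. Removing the constraints.** We use a standard penalty argument. Let $P$ be symmetric and minimal on a manifold, with positive Hessian in the normal directions. Let symmetric functions $G_L$ converge locally in $C^2$ to a function whose restriction to that manifold is good. If the minima of $LP+G_L$ stay in a compact set, then $LP+G_L$ is good for large $L$.

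Indeed, those minima accumulate only at constrained minima. Near one of these, choose coordinates in which $P$ is quadratic in the normal variables. Then $LP+G_L$ has positive definite Hessian on a fixed ball. Its critical point there is unique, and so inherits the symmetry of the constrained minimum.

Apply this with $G_L=G$ and $P=\sum_\pm(p_\pm/p_\pm^*-\log p_\pm)$. Compactness follows from

$$
|\log c_k'|\le C(1+\log^+p_++\log^+p_-). \tag{3.9}
$$

Since $p_+=c_1'$ and $p_-=c'_{n-1}/c'_n$, a rescaling of $t$ produces a good function

$$
S'=p_++Kp_--\sum_{k=1}^na_k\log c_k',\qquad K>0,\quad a_k\in\mathbb R .
$$

**3. The heavy matrix generates $Kp_-$.** Take $\tilde\alpha_k=a_k$ for $k<n$, and

$$
\tilde\alpha_n=a_n-B,\qquad\tilde\alpha_D=B,\qquad1+\kappa=B^2/K .
$$

The parameter $B$ shifts every $b_p$ by $B$, so (2.2) holds for large $B$. With $t_D=Kv/B$, the action is, up to a constant,

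$$
S=B(v-1-\log v)+p_++B\log\Big(1+\frac{Kvp_-}B\Big)-\sum_{k=1}^na_k\log\Big(c_k'+\frac{Kv}Bc_{k-1}'\Big).
$$

The first term is a penalty enforcing $v=1$. The rest converges locally in $C^2$ to a function equal to $S'$ at $v=1$.

To check compactness, recall that $t_D$ is the smallest eigenvalue of a vacuum, so the last sum obeys a bound of the form (3.9). For $B\ge2B_0$ the third term is at least $B_0\log(1+Kp_-/B_0)-B_0\log^+(1/v)$. For large fixed $B_0$, the action of a vacuum thus dominates a proper function independent of $B$, while its value is bounded above.

The penalty argument shows that $S$ is good for large $B$. Nondegenerate minima and their symmetry persist under small changes of the couplings and the mass. This proves Result 3.

## 4 Discussion and conclusions

With an infinitesimal source, the model of [5] has one phase throughout the interior of $\mathcal D$. By (2.3), this is because its convergence conditions are exactly the conditions under which the action is a positive combination of the logarithms of Newton's ratios. One heavy matrix reveals further structure. The spectrum must stretch to accommodate it, and $b_p$ is the cost of opening a gap after the $p$-th eigenvalue. At large mass the cheapest gap opens, and it need not be the one next to the heavy matrix.

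A positive weight can therefore break a residual rotational symmetry on an open set of couplings, even though the undeformed model is symmetric. This does not bear directly on the IKKT model, whose action is different. It does show that a breaking seen at finite deformation may be caused by the deformation itself.

For smooth couplings and large $D$, the light spectrum never opens more than one gap at a noncritical mass, however many minima $\beta$ has. We have not determined the vacua at $\ell=\ell_c$, and our proof gives no estimate of $D_0$. We also leave open the case in which a finite fraction of the matrices is heavy.

## A Appendix

We prove the two-point principle. Write $c=\Gamma^{-1/2}=\cos\gamma$ with $0<\gamma<\pi/2$. Every $\nu\in\mathcal P$ has the standard Stieltjes representation

$$
g(z)=c^2+(1-c^2)\int\frac{d\tau(s)}{1+sz}, \tag{A.1}
$$

where $\tau$ is a probability measure on $(0,\infty)$. If $\nu$ has $n$ atoms, this is the partial fraction expansion at the $n-1$ negative zeros of $1-\psi$, where $g$ has positive residues. The general case follows by taking limits. No mass escapes, since $g(0)=1$ and $g(\infty)=c^2$.

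Conversely, if $\tau$ has $n-1$ atoms, then $1+\eta$ has $n$ negative zeros, with positive derivative at each. Expanding $1/(1+\eta)=1-\psi$ gives a law in $\mathcal P$ with $n$ atoms. The two-point laws $\nu_s$ thus correspond to $\tau=\delta_s$, and

$$
\eta_s(z)=\frac{z(1+c^2sz)}{1+sz}=\frac{\eta_1(sz)}s,\qquad \eta=\int\eta_s\,d\tau(s). \tag{A.2}
$$

**Existence in (a).** The argument is a maximum principle. Let $\mathcal K$ be the weakly compact set of laws with $m_+\le1$ and $m_-\le\Gamma$. Let $\mathcal K_n$ be the closed subset of laws with at most $n$ atoms. For $\Phi\in C_c^2(0,1)$ put

$$
I(\nu)=\int_0^\infty\Phi(\psi)\frac{dz}z=\int_0^1\frac{\Phi(u)\,du}{u(1-u)}+\int\Phi\,dY_\nu,\qquad
H(\nu)=\int_0^\infty\psi\,e^{-z}\frac{dz}z .
$$

Both are continuous on $\mathcal K$, because $\psi\le z$ and $1-\psi\le\Gamma/z$. We claim that, for $\epsilon>0$, a law $\sum_{i=1}^nq_i\delta_{t_i}$ with exactly $n\ge3$ atoms cannot minimize $I-\epsilon H$ among the $n$-atom laws with the same $m_\pm$.

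Identify these laws with their functions $\psi$. They form a manifold, on which $\psi(0)$, $\psi'(0)$ and $\lim_{z\to\infty}z(1-\psi)$ are fixed. Its tangent space $\mathcal T$ consists of the rational functions that have at most double poles at the points $-1/t_i$, have no other poles, and are $O(z^2)$ at $0$ and $O(z^{-2})$ at $\infty$. Define

$$
R=\frac{z^2}{(1+t_1z)(1+t_2z)(1+t_3z)},\qquad V_i=\frac{\sqrt{q_it_i}\,R}{1+t_iz},\qquad A=z\Big(\frac{R^2}z\Big)' .
$$

Then $V_1,\dots,V_n\in\mathcal T$ and $\sum_iV_i^2=R^2\psi'$.

Take curves in the manifold with velocities $V_i$, and let $A_i$ be their accelerations. For $i\le3$ write $R\simeq r_i/(1+t_iz)$ near its pole. Only the $i$-th curve moves $t_i$ to first order, and its double pole gives $q_i\dot t_i^2=t_i^3r_i^2$. The atoms with $i>3$ do not move to first order on any curve.

The triple poles of $\sum A_i$ thus come from the terms $-2q_i\dot t_i^2z^2/(1+t_iz)^3$ with $i\le3$. Their leading parts are $-2t_ir_i^2/(1+t_iz)^3$, the same as those of $A$. The conditions at $0$ and $\infty$ hold for $A$ and for each $A_i$, so $A-\sum A_i\in\mathcal T$.

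At a minimum the first variation vanishes on $\mathcal T$. The sum of the second derivatives of $I-\epsilon H$ along the $n$ curves is then

$$
\int_0^\infty\Big[\Phi''(\psi)\psi'\frac{R^2}z+\big(\Phi'(\psi)-\epsilon e^{-z}\big)\Big(\frac{R^2}z\Big)'\Big]dz=-\epsilon\int_0^\infty\frac{R^2}z\,e^{-z}dz<0,
$$

since the terms containing $\Phi$ form a total derivative. This proves the claim.

The minimum of $I-\epsilon H$ on each $\mathcal K_n$ is therefore attained in $\mathcal K_2$. The union of the $\mathcal K_n$ is dense in $\mathcal K$, as one sees by taking conditional means over fine partitions. Letting $\epsilon\to0$, we get $I(\nu)\ge\min_{\mathcal K_2}I$ for all $\nu\in\mathcal K$ and all $\Phi$.

By the Hahn–Banach and Riesz theorems there is a probability measure $\rho$ on $\mathcal K_2$ with $Y_\nu=\int Y_{\nu'}\,d\rho(\nu')$. If $\nu\in\mathcal P$, then $Y_\nu$ has mass $\log\Gamma$, while $Y_{\nu'}$ has smaller mass unless $\nu'\in\mathcal P$. So $\rho$ is carried by the laws $\nu_s$.

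**Uniqueness in (a).** Consider the Fourier transform of $Y_\nu$ in the variable $\log\eta=\log\frac u{1-u}$. By (A.2),

$$
\hat Y_\nu(\xi)\equiv-\int_0^\infty\eta^{i\xi}\,\frac{g'}g\,dz=\hat Y_{\nu_1}(\xi)\int s^{-i\xi}d\rho(s). \tag{A.3}
$$

The substitution $x=f(z)$ and Euler's integral give

$$
\hat Y_{\nu_1}(\xi)=(1-c^2)\,\frac{\pi\xi}{\sinh\pi\xi}\;{}_2F_1(1-i\xi,1+i\xi;2;1-c^2).
$$

Every term of the hypergeometric series is positive for real $\xi$. So $\hat Y_{\nu_1}$ has no real zeros, and $\rho$ is unique.

**Proof of (b).** As a function of $\log s$, the quantity $j(s)=J(\nu_s)$ is a convolution of $\beta(f(\eta))$ with the density of $Y_{\nu_1}$, both taken in the variable $\log\eta$. Since $\hat Y_{\nu_1}$ has no zeros, Wiener's Tauberian theorem shows that $j$ is not constant.

For $\nu_1$ we have $g^2+(\eta-1)g=c^2\eta$, so $g$ is an analytic and nonzero function of $\eta$ near $[0,\infty]$. The density $-d\log g/d\log\eta$ therefore extends to a strip, with exponential decay. Hence $j$ is real-analytic, and *its level sets are discrete*.

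If $\nu$ minimizes $J$, its measure $\rho$ is carried by a level set of $j$. It suffices to show that $\rho$ has a density whenever $\tau$ is not a point mass. The estimate we use is a multiplicative counterpart of Maassen's half-plane estimate for laws of finite variance [12].

In the sector $0\le\arg z\le\pi-\gamma$, formula (A.1) shows that $0\le\arg\eta\le\arg z$, that $|g|$ is bounded below, and that $|g'(z)|\le C|g'(|z|)|$. Moreover $xg'(x)\to0$ at $0$ and $\infty$. For $\xi>0$ we may thus rotate the contour in (A.3) to the ray $z=xe^{i(\pi-\gamma)}$. On this ray, with $\theta=\pi-2\gamma$, direct calculation gives

$$
\mathrm{Im}\big(e^{-i\theta}\eta_s(z)\big)=\frac{x\sin\gamma\,(1-csx)^2}{|1+sz|^2}. \tag{A.4}
$$

If $\tau$ is not a point mass, (A.2) and (A.4) give $\arg\eta>\theta$ on the whole ray. At both ends $\arg\eta\to\pi-\gamma>\theta$. Hence $|\hat Y_\nu(\xi)|\le Ce^{-(\theta+\delta)\xi}$ for some $\delta>0$.

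For $\nu_s$, on the other hand, (A.4) shows that $\arg\eta_s$ has a unique, nondegenerate minimum $\theta$ on the ray. It occurs at the point $z_*$ where

$$
1+sz_*=i\tan\gamma,\qquad\eta_s'(z_*)=0,\qquad\eta_s(z_*)=-c^2sz_*^2 .
$$

For any continuous integrable function $M$ on the ray, the saddle-point method gives

$$
\int\eta_s^{i\xi}M\,dz=\eta_s(z_*)^{i\xi}\,\xi^{-1/2}\big(C_sM(z_*)+o(1)\big),\qquad C_s\ne0, \tag{A.5}
$$

as $\xi\to+\infty$. Since $-g'/g=1/z_*$ at $z_*$, the transform $\hat Y_{\nu_1}(\xi)$ is of exact order $\xi^{-1/2}e^{-\theta\xi}$. By (A.3), $\int s^{-i\xi}d\rho$ decays exponentially, so $\rho$ has a density.

**Proof of (c).** Let $\nu_s$ be a minimizer and fix $t>0$. We perturb $\tau=\delta_s$ to a probability measure $\tau_\epsilon$. If $t\neq s$, put mass $\epsilon/(t-s)^2$ at $t$, and the rest at the point that keeps the mean equal to $s$. If $t=s$, put equal masses at $s\pm\sqrt\epsilon$. In both cases

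$$
\eta_\epsilon=\eta_s+\epsilon\dot\eta+O(\epsilon^2),\qquad\dot\eta=\frac{(1-c^2)z^3}{(1+sz)^2(1+tz)} .
$$

The corresponding expansion of $g$ is uniform near the closed sector in the Riemann sphere. Since $1+\eta_s=(1+t_+z)(1+t_-z)/(1+sz)$, formula (3.2) shows that the derivative of $J$ at $\epsilon=0$ is $(1-c^2)Q(t)$. In particular $Q(t)\ge0$.

Let $\rho_\epsilon$ be the measure provided by (a), written in the variable $v=\log(s'/s)$. By (A.3), the limit

$$
\Theta(\xi)=\lim_{\epsilon\to0}\frac1\epsilon\int(1-\cos\xi v)\,d\rho_\epsilon(v)=-\mathrm{Re}\,\frac{\partial_\epsilon\hat Y(\xi)}{\hat Y(\xi)}\bigg|_{\epsilon=0}
$$

exists locally uniformly in $\xi$. Differentiating the integral along the ray and applying (A.5), we find

$$
\lim_{\xi\to\infty}\frac{\Theta(\xi)}\xi=\mathrm{Im}\,\frac{\dot\eta(z_*)}{\eta_s(z_*)}=\mathrm{Im}\,\frac{z_*}{s(1+tz_*)}>0. \tag{A.6}
$$

Integrating the definition of $\Theta$ over $0\le\xi\le1$ also shows that $\int\min(v^2,1)\,d\rho_\epsilon=O(\epsilon)$.

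Suppose that $Q(t)=0$. Then $\int(j-\min j)\,d\rho_\epsilon=o(\epsilon)$. Choose $v_0>0$ such that $j>\min j$ for $0<|v|\le v_0$. Along a subsequence, the measures $\epsilon^{-1}v^2\rho_\epsilon$ on $[-v_0,v_0]$ converge to a multiple $2a\delta_0$ of the point mass at the origin. Outside that interval, the mass of $\epsilon^{-1}\rho_\epsilon$ is bounded. Hence $\Theta(\xi)=a\xi^2+O(1)$, which contradicts (A.6) whether or not $a=0$. Therefore $Q(t)>0$.
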